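# Reaching Specialized Equilibria in Directed Networks: A Reciprocity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether decentralized adjustment reaches a specialized equilibrium of the public goods game on a large random directed network. There are $n$ players, the mean degree $d=o(n)$ tends to infinity, a share $\varepsilon$ of the links is unreciprocated, and nobody contributes at the start. We establish a sharp threshold at $\varepsilon=1/\ln d$. Fix $\delta>0$. If $\varepsilon\le(1-\delta)/\ln d$, sequential best responses reach an exact equilibrium in $o(n)$ moves, under any revision rule that does not use the links pointing to players who have never contributed. If $\varepsilon\ge(1+\delta)/\ln d$, best responses in uniformly random order do not reach one in $e^{n/d}$ moves. Both statements hold with high probability. When $d\ge n^a$ for a fixed $a>1/2$ and $\varepsilon\to0$, stable specialized equilibria exist with high probability on both sides of the threshold. A vanishing share of one-way links can therefore keep players from equilibria that exist and are stable.

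## 1 Introduction

When a public good spills over along a network, theory predicts specialization: a few players provide the good and the others free-ride (Bramoullé and Kranton, 2007). In an undirected network the prediction has a simple dynamic foundation. Starting from zero provision, players without access begin to contribute one at a time, and none of them ever wants to stop. One-way links break this argument. A new contributor may serve earlier contributors who do not serve her. They withdraw, their dependents lose access, and further players step in.

Huang, Sun, Xu and Zhao (2025) identify the specialized equilibria of a directed network with its kernels. They observe that such equilibria exist in dense random networks, show that reciprocating links preserves them, and study their local stability. These results leave open whether players ever arrive at an equilibrium, and how much reciprocity this takes. We answer both questions for random networks, starting from zero provision.

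Our main result is a sharp threshold. When the mean degree $d$ grows and $d=o(n)$, the critical share of unreciprocated links is $1/\ln d$. Below it, each revision rule in a broad class reaches an exact equilibrium in a number of moves of order $(n/d)\ln d$. Above it, the standard random-order dynamics need more than $e^{n/d}$ moves. With a suitable threshold parameter, the result also covers densities that are only bounded away from one.

We then separate attainability from existence. If $d\ge n^a$ with $a>1/2$, stable specialized equilibria continue to exist past the threshold. We also consider a rule under which redundant contributors withdraw at once. In the dense random network of Huang et al., which has an equilibrium with high probability, this rule needs $n^{\Omega(\ln n)}$ moves.

The closest work on dynamics is Bayer, Kozics and Szőke (2023). They prove convergence for networks that can be rescaled to be symmetric or to have weak externalities. For unweighted networks these are the undirected and the acyclic ones. Misiak and Dziubiński (2026) study the speed of random-order best responses on undirected networks. López-Pintado (2013) treats random directed networks by a mean-field approximation. Marcus, Turner, Bunin and Derrida (2026) study the same update map, which they call the inhibitory model, and relate its fixed points to frozen and fluctuating phases. Their networks are sparse with independent links, so reciprocity is essentially absent.

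On existence, Fernandez de la Vega (1990) shows that dense random digraphs have kernels, and Gao (2017) finds the existence threshold in a dense model with mutual links. Papadimitriou and Peng (2023) prove worst-case hardness results for the game. In matching markets, where stable outcomes are also kernels, random adjustment converges (Roth and Vande Vate, 1990) but takes exponential time on constructed instances (Ackermann et al., 2011). Our lower bounds hold on typical instances. We know of no earlier rigorous reciprocity threshold for convergence in this game.

Section 2 sets out the model and Section 3 states the threshold. Section 4 compares existence with attainability, and Section 5 discusses the limits of the results. Proofs are in the appendices.

## 2 Model

Players $N=\{1,\dots,n\}$ are connected by a digraph without loops. A link $i\to j$ means that $i$ benefits from $j$. Player $i$ chooses $e_i\ge0$ and receives
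$$b\Big(e_i+\sum_{j:\,i\to j}e_j\Big)-ce_i,$$
where $b$ is increasing and strictly concave, and $b'(e^*)=c$ for some $e^*>0$. Her best response is $\max\{0,e^*-\sum_{j:i\to j}e_j\}$.

A profile is *specialized* if every effort is $0$ or $e^*$. We identify it with its set $I$ of contributors. Best responses preserve specialization. The *dissatisfied* players are the members of
$$U(I)=\{v\notin I: v\text{ has no link to }I\}\quad\text{and}\quad Y(I)=\{v\in I: v\text{ has a link to }I\}.$$
The profile is an equilibrium exactly when both sets are empty, that is, when $I$ is a *kernel* (Huang et al., 2025, Theorem 1).

**Definition 1 (Best-Response Dynamics).** Start from $I_0=\emptyset$. At each *move*, a revision rule selects one dissatisfied player. She *enters* $I$ if she is in $U(I)$ and *exits* if she is in $Y(I)$. Let $I_t$ be the state after $t$ moves, and let $T\le\infty$ be the number of moves until an equilibrium is reached.

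The *uniform rule* selects a dissatisfied player uniformly at random. It is the usual process in which a random player revises each period, with the idle periods removed.

**Definition 2 (Blind Rule).** A rule is *blind* if each selection depends only on past moves, on randomness independent of the network, and on the links pointing to current or past contributors.

Those links determine who is dissatisfied and by how much. The uniform rule, a fixed cyclic order, and selection of the largest payoff gain are therefore all blind. A blind rule cannot look ahead to see who would benefit from a first-time contributor.

**Example 1.** Take the cycle $1\to2\to3\to1$ and link player 4 mutually to all three players. The only kernel is $\{4\}$. If someone else moves first, the cycle always contains a contributor and player 4 never enters. The uniform rule thus reaches equilibrium with probability $1/4$.

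**Definition 3 (Random Network).** In $\mathbf G(n,p,\varepsilon)$, unordered pairs are independent. A pair is linked mutually with probability $p(1-\varepsilon)$, is linked one way with probability $p\varepsilon$ in each direction, and is otherwise unlinked. Here $0\le\varepsilon\le1$ and $p(1+\varepsilon)\le1$.

Each link is present with probability $p$, and a present link is unreciprocated with probability $\varepsilon$. The case $\varepsilon=0$ is undirected. The case $\varepsilon=1-p$ is the digraph $\mathbf G(n,p)$ with independent links.

Throughout, $p$ and $\varepsilon$ may depend on $n$. We assume that **$d=np\to\infty$ and $p$ is bounded away from one**. "With high probability" (w.h.p.) refers to the network and the dynamics together.

## 3 The Reciprocity Threshold

Define
$$k=\frac{\ln d}{-\ln(1-p)},\qquad \eta=\frac{p\varepsilon}{1-p},\qquad \theta=\eta k .$$
If $d=o(n)$, then $k\sim(n/d)\ln d$ and $\theta\sim\varepsilon\ln d$.

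**Theorem 1 (Reciprocity Threshold).** *Consider the dynamics on $\mathbf G(n,p,\varepsilon)$ from zero provision.*

*(i) Suppose $\limsup\theta<1$. For every blind rule and every sequence $\omega\to\infty$, w.h.p. $T\le\omega k$.*

*(ii) Suppose $\liminf\theta>1$, and let $t^*=\exp\{(n/d)(\ln d)^{1/4}\}$. Under the uniform rule, w.h.p. $T>t^*$. Moreover, for some constant $\gamma>0$, w.h.p. $|Y(I_t)|\ge\gamma k$ for all $2k\le t\le t^*$.*

The parameter $\theta$ measures crowding out. It takes about $k$ randomly placed contributors before unserved players become scarcer than contributors. An entrant has no link to the current contributors, and given this, each of them links to her with probability $\eta$. She therefore makes about $\theta$ of them redundant. The threshold is the point at which one new contributor displaces one old one.

**Corollary 1.** *For every $\delta\in(0,1)$ there is $d_0$ such that, for fixed $d\ge d_0$ and all large $n$, the uniform rule satisfies*

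- *$\Pr(T\le n)\ge1-\delta$ if $\varepsilon\le(1-\delta)/\ln d$;*
- *$\Pr(T\ge e^{n/d})\ge1-\delta$ if $\varepsilon\ge(1+\delta)/\ln d$.*

### 3.1 Convergence below the Threshold

Part (i) is also an existence theorem for kernels. When $\varepsilon d\to\infty$, the one-way links contain directed triangles w.h.p. Classical conditions on odd cycles, such as that of Duchet (1980), then fail.

The count of displacements does not by itself give convergence, since a single cycle can keep the dynamics moving forever. The proof identifies *anchors*, who never exit. Whenever a first-time entrant links to a former contributor, she typically has a constant chance of becoming an anchor and keeping that player out for good. This outweighs the small chance of extending a chain of one-way links. As a result, the one-way links that can cause an exit form an acyclic graph with few paths.

### 3.2 Turnover above the Threshold

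The difficulty in part (ii) is that the network is fixed. Over a long horizon players return many times, so their links cannot be treated as new random draws. Nor can we rely on all profiles of the relevant size being far from equilibrium.

We show instead that the random order steers the process away from atypical profiles, and that few entrants come from any prescribed small set. This restores the displacement count over runs of length proportional to $k$. Comparing many independent runs on the same network then makes the estimate uniform over starting points.

## 4 Existence and Attainability

A kernel has *order 2* if every outsider has at least two links into it. Its equilibrium is stable under small perturbations (Huang et al., 2025, Proposition 6).

**Proposition 1 (Equilibria beyond the Threshold).** *Suppose $\varepsilon\to0$. W.h.p. some specialized profile has only $o(k)$ dissatisfied players. If also $d\ge n^a$ for a fixed $a>1/2$, then w.h.p. there is a kernel of order 2.*

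**Example 2.** Let $d=n^{2/3}$. With $\varepsilon=1/\ln n$, the uniform rule converges in a number of moves of order at most $n^{1/3}\ln n$. With $\varepsilon=2/\ln n$, it needs more than $\exp(n^{1/3})$ moves. In both cases almost all links are mutual and a stable specialized equilibrium exists w.h.p.

One might suspect that the delay arises because redundant contributors are slow to withdraw. Consider the *exit-first rule*: a dissatisfied contributor exits whenever there is one, and otherwise a uniformly random member of $U(I)$ enters. This is the analogue of the blocking-pair process of Roth and Vande Vate (1990). With exits taken in a fixed order the rule is blind, so Theorem 1(i) applies. It has the same threshold, and we obtain a stronger lower bound.

**Theorem 2 (Immediate Withdrawal).** *If $\liminf\theta>1$, there is a constant $a>0$ such that w.h.p. $T\ge e^{a\theta k}$ under the exit-first rule. In particular, $T\ge n^{\Omega(\ln n)}$ w.h.p. in $\mathbf G(n,p)$ with fixed $p\in(0,1)$.*

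The last network has a kernel w.h.p. (Fernandez de la Vega, 1990). This rule does not find it in polynomial time.

## 5 Discussion and Conclusion

Reciprocity governs whether specialization emerges from myopic adjustment, and the requirement is demanding. As the mean degree grows, the tolerable share of one-way links falls to zero. Near that share, reciprocating a small additional fraction of links turns prolonged turnover into rapid convergence.

The results have limits. They concern the zero initial profile and do not cover $\theta\to1$. The bound $t^*$ exceeds every fixed power of $k$, but we do not claim that it is tight, and for fixed $p$ it is subpolynomial in $n$. Above the threshold we prove exact existence only in the range of Proposition 1. Networks with clustering or heterogeneous degrees remain to be studied.

## Appendix A: Proofs in Section 3

### A.1 Preliminaries

Payoffs play no further role, so $c$ and $C$ now denote positive constants. We take $n$ large. Put $q=1-p$, $L=\ln d$ and $h=1/\ln(1/q)$. Then
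$$k=hL,\qquad q/p\le h\le1/p,\qquad q^k=1/d,\qquad \varepsilon L\le\theta\le\varepsilon L/q .$$
We have $kL^C=o(n)$ for every fixed $C$. For $k\le s\le n$, there are at most $(en/s)^s\le e^{sL}$ sets of at most $s$ players.

For a binomial variable $X$ with mean $\lambda$, and for $0<\beta\le1$ and $t>0$, the Chernoff bounds give
$$\Pr(|X-\lambda|\ge\beta\lambda+t)\le2e^{-\beta t/3},\qquad \Pr(X\ge t)\le(e\lambda/t)^t. \tag{1}$$

**Exposure.** A player is *exposed* once the links pointing to her are revealed. A blind rule can be run by exposing each player when she first enters. A *debut* is an entry by an unexposed player, and $v_1,v_2,\dots$ are the debutants in order. At the $j$th debut, independent Bernoulli variables decide the links to $v_j$:

- If $u$ is unexposed, then $u\to v_j$ with probability $p$.
- If $u$ is exposed and $v_j\not\to u$, then $u\to v_j$ exactly when $F_{u,j}=1$, which has probability $\eta$.
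- If $u$ is exposed and $v_j\to u$, then that link is one-way exactly when $O_{u,j}=1$, which has probability $\varepsilon$.

For $u=v_i$ we write $F_{i,j}$ and $O_{i,j}$. All these variables can be drawn in advance, including those that go unused.

**Observation.** If $v$ exits, she links to some contributor $w$. This player was not contributing at $v$'s latest entry. So $w$ entered later, while $v$ was contributing, and the link $v\to w$ is one-way.

### A.2 The Proof of Theorem 1(i)

Fix $\delta\in(0,1)$ with $\theta\le1-\delta$. Then $\varepsilon\le1/L$. Put $\alpha=(1-\delta)/k\ge\eta$, and enlarge the $F_{i,j}$ to independent Bernoulli($\alpha$) variables without changing the network. A one-way link $v_i\to v_j$ with $i<j$ still implies $F_{i,j}=1$.

Choose a constant $K$ so large that $j_0=\lceil Kk\rceil$ satisfies $(1-(1-\alpha)^{j_0})/\alpha\ge(1+\delta)k$. Let $j_1=j_0-\lceil\delta k/4\rceil$ and $j_2=j_1-\lceil\delta k/4\rceil$.

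Call $i\le j_0$ *clear* if $F_{i,j}=0$ for all $i<j\le j_0$. These events are independent, each has probability at least $c$, and their expected number is at least $(1+\delta)k$. Hence w.h.p. at least $(1+\delta/2-o(1))k$ indices $i\le j_2$ are clear.

**Step 1: Anchors.** Let $V_j=\{v_1,\dots,v_j\}$. We define anchors recursively. A player is *covered* at stage $j$ if she links to an anchor in $V_j$. Let $B_j$ consist of the members of $V_{j-1}$ to whom $v_j$ links and who are uncovered at stage $j-1$. Then $v_j$ is an *anchor* if $j$ is clear and all her links to $B_j$ are mutual.

While there have been at most $j_0$ debuts, no anchor exits, and so no covered player enters. To see this, consider the first exit of an anchor $v_j$, and take $w$ from the Observation. Since $j$ is clear, $w$ debuted before $v_j$. Since the link is one-way, $w\notin B_j$. So $w$ was covered at stage $j-1$ and could not have entered afterwards, a contradiction.

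Let $\mathcal F_j$ be generated by the randomness of the rule, the variables belonging to the first $j$ debuts, and the clearness of $1,\dots,j$. The existence and identity of $v_j$, and the set $B_j$, are $\mathcal F_{j-1}$-measurable. Given $\mathcal F_{j-1}$, the following are independent: the links to $v_j$ from unexposed players, the $O_{i,j}$, the $F_{i,j}$, and the clearness of $j$. For $i<j\le j_1$,
$$\Pr(F_{i,j}=1\mid\mathcal F_{j-1})\le\frac{\alpha}{1-(1-\alpha)^{j_0-j+1}}\le\alpha':=\frac Ck .$$

**Step 2: A potential.** Define a digraph $H_j$ on $V_j$. For $i<l\le j$, it has the arc $v_i\to v_l$ if $F_{i,l}=1$. It has the arc $v_l\to v_i$ if $v_i\in B_l$ and $O_{i,l}=1$. Paths are directed and simple, and single vertices count as paths. A path is *live* if its first vertex is uncovered.

Weights will account for debutants with unusually many links. For $u\notin V_j$, let $\deg_j(u)$ count her links to $V_j$, and put
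$$\phi_j(u)=\frac{2^{\deg_j(u)}}{(1+p)^jd^2},\qquad \Phi_j=\sum_{u\notin V_j}\phi_j(u),\qquad w_j(v)=1+\sum_{u\notin V_j,\ u\to v}\phi_j(u)\quad(v\in V_j).$$
Each $\phi_j(u)$ is a martingale until $u$ debuts. So $\Phi_j$ is a nonnegative supermartingale with $\Phi_0=1/(pd)$. With probability at least $1-1/d$ it never exceeds $1/p$.

Give each live path of $H_j$ the weight $w_j$ of its first vertex, and let $\Pi_j$ be the total weight, with $\Pi_0=0$. Let $b_j$ be the number of paths of $H_{j-1}$ that start in $B_j$. We claim that if $j\le j_1$, $v_j$ exists and $\Phi_{j-1}\le1/p$, then
$$\mathbb E[\Pi_j\mid\mathcal F_{j-1}]\le\Pi_{j-1}-cb_j+(3+\alpha'\Pi_{j-1})(1+\varepsilon b_j). \tag{2}$$

First consider old paths. Their expected weights do not increase. A path starting in $B_j$ loses the term $\phi_{j-1}(v_j)$, which gives the required loss if $\phi_{j-1}(v_j)\ge1$. Otherwise $2^{|B_j|}\le d^2e^{pj_0}$, so $|B_j|=O(L)$. Then $v_j$ is an anchor with probability at least $(1-\alpha)^{j_0}(1-\varepsilon)^{|B_j|}\ge c$. In that event all of $B_j$ becomes covered, and each of these $b_j$ paths loses its whole weight, which is at least one.

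Next consider new live paths. Such a path consists of a possibly empty old live path, then $v_j$, then a possibly empty path starting in $B_j$. The two connecting arcs have probabilities at most $\alpha'$ and $\varepsilon$. Also $\mathbb E[w_j(v_j)\mid\mathcal F_{j-1}]\le1+2p\Phi_{j-1}\le3$. By the independence in Step 1, the last term of (2) bounds the expected weight of new paths. This proves (2).

Let $\rho$ be the largest $j\le j_1$ such that, for all $i\le j$, the debutant $v_i$ exists, $\Phi_{i-1}\le1/p$ and $\Pi_{i-1}\le k\sqrt L$. The event $\{\rho\ge j\}$ lies in $\mathcal F_{j-1}$. On it $\varepsilon(3+\alpha'\Pi_{j-1})=o(1)$, so
$$\mathbb E[\Pi_j\mid\mathcal F_{j-1}]\le(1+\alpha')\Pi_{j-1}+3-cb_j/2 .$$
Since $\alpha'j_1=O(1)$, iterating and summing give
$$\max_j\mathbb E\,\Pi_{j\wedge\rho}=O(k),\qquad \mathbb E\sum_{j\le\rho}b_j=O(k). \tag{3}$$
By Markov's inequality, w.h.p. $\Pi_\rho\le k\sqrt L$. So w.h.p. $\rho$ is the smaller of $j_1$ and the total number of debuts.

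**Step 3: There are fewer than $j_1$ debuts.** By (3), the expected number of $j\le\rho$ for which $v_j$ has a one-way link to $B_j$ is $O(\varepsilon k)=o(k)$. So w.h.p., if $j_1$ debuts occur, then $V_{j_2}$ contains at least $(1+\delta/3)k$ anchors.

Let $a_j$ count the anchors in $V_j$, and let $R_j$ count the uncovered players outside $V_j$. By Step 1, $R_jq^{-a_j}$ is a supermartingale, so w.h.p. it never exceeds $nL$. If $j_1$ debuts occur, this gives
$$R_{j_2}\le nLd^{-1-\delta/3}=o(k).$$
But the next $j_1-j_2\ge\delta k/4$ debutants are all uncovered at stage $j_2$, a contradiction.

**Step 4: Counting moves.** A cycle created at stage $j$ consists of $v_j$ and a path starting in $B_j$. Its conditional probability is at most $\varepsilon\alpha'b_j$. By (3), $H=H_\rho$ is acyclic with probability $1-O(\varepsilon)$.

Work on the high-probability events above, and assign a walk in $H$ to every entry. A debut receives its one-vertex path. For a later entry by $v$, apply the Observation to her preceding exit. Prefix $v$ to the walk of $w$'s latest entry before that exit.

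The arc $v\to w$ belongs to $H$. This is immediate if $w$ debuted after $v$. Otherwise $w$ entered after $v$'s debut, so she was uncovered at that debut, and the arc is again present.

Since $H$ is acyclic, these walks are paths. The entry by $v$ is her first one after the chosen entry by $w$, so by induction the path determines the entry. The path is live at the time of the entry, and hence was live when it was created.

By (3) and the bound on new paths in (2), the expected number of live paths created up to stage $\rho$ is $O(k)$. There are no more exits than entries. Markov's inequality gives $T\le\omega k$ w.h.p. ∎

### A.3 The Proof of Theorem 1(ii)

Put
$$\beta=L^{-1/20},\qquad m=\lceil hL^{2/5}\rceil,\qquad r=\lceil hL^{1/10}\rceil,\qquad \zeta=\exp(-hL^{3/10}).$$
Then $r=o(\beta m)$, $m=o(\beta k)$, and $q^r$ is smaller than every fixed power of $1/L$. Write $\mu(I)=nq^{|I|}$, and define $k_*$ by $nq^{k_*}=k$. Thus $k_*\le k$ and $k_*\sim k$. Call a set $I$

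- *central* if $\big||I|-k_*\big|\le3m$;
- *crowded* if $|U(I)|>(1+3\beta)\mu(I)+\beta k$;
- *$W$-starved* if $|U(I)\setminus W|<(1-\beta)\mu(I)-\beta k$.

For a central set $x$, let $\mathcal N(x)$ be the family of pairs $(D,A)$ with $D\subseteq x$, $A\subseteq D\cup U(x\setminus D)$ and $|D|,|A|\le m$. We also regard such a pair as the set $(x\setminus D)\cup A$. The family is determined by the links pointing to $x$. It contains every state reachable from $x$ in at most $m$ moves: take $D$ to be the members of $x$ who exit at some point.

**Lemma 1.** *W.h.p. the network has the following properties.*

*(a) If $|J|\le2k$, then $\big||U(J)|-\mu(J)\big|\le\beta\mu(J)+kL^2$.*

*(b) If $|A|\le k$ and $|Z|\le\sqrt\beta\,k$, at most $kL/\sqrt{\ln L}$ linked pairs have one end in $A$ and the other in $Z$.*

*(c) For every central $x$ there is a set $W_x$ with $|W_x|\le kL^2$ such that every crowded $I\in\mathcal N(x)$ has $|I\setminus W_x|<r$.*

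*(d) For every central $x$ and every $W$ with $|W|\le2kL^2$, there are at most $(2m+1)L^4$ sets $y\in\mathcal N(x)$ such that each $W$-starved $I\in\mathcal N(x)$ satisfies $|I\triangle y|<2r$ for one of them.*

*Proof.* (a) The variable $|U(J)|$ is binomial with mean $(1-o(\beta))\mu(J)$. By (1), each $J$ fails with probability at most $2e^{-\beta kL^2/6}$. There are at most $e^{2kL}$ sets.

(b) The count is binomial with mean at most $2\sqrt\beta\,kL$. By (1), each of the at most $e^{2kL}$ pairs $(A,Z)$ fails with probability at most $\exp(-ckL\sqrt{\ln L})$.

For (c) and (d) we need the following bound, valid for integers $1\le M\le L^5$:
$$\mathbb E|\mathcal N(x)|^M\le\exp(CMkL^{-1/5})=\exp(o(M\beta^2k)). \tag{4}$$
There are $\exp(O(m\ln L))$ choices of $D$. For each, $Q=|U(x\setminus D)\setminus x|$ is binomial with mean at most $ke^{4m/h}$, and there are at most $(e(m+Q)/m)^m$ choices of $A$. Expanding in indicators shows that $\mathbb E(m+Q)^s\le(m+\mathbb EQ+s)^s$. With $s=mM$, the $M$th moment of the number of choices of $A$ is at most $\exp(O(mML^{2/5}))$. Minkowski's inequality gives (4).

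(c) Put $W_0=x$. As long as possible, choose a crowded $I_j\in\mathcal N(x)$ with $|I_j\setminus W_{j-1}|\ge r$, and put $W_j=W_{j-1}\cup I_j$. This greedy construction is in the spirit of the container method of Kleitman and Winston (1982). It suffices to show that it cannot last $M=\lceil L^2\rceil$ steps.

Condition on the links pointing to $x$. Fix any sequence $I_1,\dots,I_M\in\mathcal N(x)$ with $|I_j\setminus W_{j-1}|\ge r$ for all $j$. At most $m$ members of $U(I_j)$ lie in $x$. So if $I_j$ is crowded, then
$$|U(I_j)\setminus W_j|>(1+3\beta)\mu(I_j)+\beta k/3\quad\text{or}\quad|U(I_j)\cap(W_{j-1}\setminus x)|>\beta k/3 .$$

For the first alternative, expose $W_1,W_2,\dots$ in turn, and let $J=I_j\cap W_{j-1}$. Once $W_{j-1}$ is exposed, the first count is binomial with at most $|U(J)|$ trials and success probability $q^{|I_j\setminus J|}$. If $J$ satisfies (a), its mean is at most $(1+\beta)\mu(I_j)+kL^2q^r$. By (1), the alternative then has conditional probability at most $e^{-c\beta^2k}$. Whether it occurs is known once $W_j$ is exposed.

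The second count is at most the number of players in $W_{j-1}\setminus x$ with no link to $I_j\setminus W_{j-1}$. For different $j$ these numbers depend on disjoint sets of pairs. They are therefore independent binomials with means at most $kL^2q^r$. Each exceeds $\beta k/3$ with probability at most $e^{-c\beta^2k}$.

If all the $I_j$ are crowded, one alternative occurs for at least $M/2$ indices. The probability that this happens and (a) holds is at most $2^{M+1}e^{-c\beta^2kM/2}$. Summing over sequences with (4) leaves $\exp(-ckL^{1.9})$. A union bound over $x$ proves (c).

(d) Let $M=\lceil L^4\rceil$. Fix $x$, $W$ and pairs $(D_j,A_j)$, $j\le M$, with $D_j\subseteq x$ and $|D_j|,|A_j|\le m$. Suppose their sets $I_j$ have equal size and pairwise distances $|I_i\triangle I_j|\ge2r$. Write $\mu$ for the common value of $\mu(I_j)$.

Let $X$ count the players outside $W\cup x\cup\bigcup_jA_j$ who lie in some $U(I_j)$. By Bonferroni's inequality, each does so with probability at least $Mq^{|I_1|}(1-Mq^r)$. Thus $X$ is binomial with mean at least $(1-\beta/4)M\mu$. If all the $I_j$ are $W$-starved, then $X\le(1-\beta)M\mu-\beta kM$. By (1), this has probability at most $2e^{-\beta^2kM/6}$.

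Whether the pairs belong to $\mathcal N(x)$ depends only on links inside $x\cup\bigcup_jA_j$, so it is independent of $X$. Summing with (4) leaves $\exp(-ckL^{3.9})$, while there are $\exp(O(kL^3))$ choices of $(x,W)$.

So w.h.p., for each of the $2m+1$ possible sizes, a maximal family of $W$-starved members of $\mathcal N(x)$ at pairwise distance at least $2r$ has fewer than $M$ members. The union of these families proves (d). ∎

Call a network *typical* if it satisfies Lemma 1. Given a constant $\gamma>0$, call a state $I$ *regular* if

- (R1) $k_*-3m\le|I|\le k_*+m/10$;
- (R2) $I$ is not crowded;
- (R3) $|Y(I)|\ge\gamma k$.

Call $I$ *low* if $|I|\le k_*-m/20$ and *high* if $|I|\ge k_*+m/20$. A low state has $\mu(I)\ge k\exp(L^{2/5}/20)$. By (a), it is not crowded and has $|U(I)|\ge kL$. The next move is then an exit with probability at most $1/L$.

**Lemma 2.** *Fix a typical network, a regular state $x$ and a set $W$ with $|W|\le kL^2$. Run the uniform rule from $I_0=x$. Outside an event of probability at most $\zeta$, if $I_0,\dots,I_{m-1}$ are regular, then:*

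*(i) only $O(\beta m)$ of the first $m$ moves are entries by members of $W$ or by players who already entered during these moves;*

*(ii) $I_m$ satisfies (R1) and (R2).*

*Proof.* Stop the process at the first irregular state. Let $W'=W\cup W_x$, and let $y$ be one of the sets given by (d) for $W'$. During the $m$ moves we have $|I_t\triangle y|\le3m$. So a move reduces this distance with probability at most $3m/(\gamma k)=o(1)$, and otherwise increases it by one.

For $t\ge\beta m$, the event $|I_t\triangle y|<2r$ requires at least $t/4$ reductions. Its probability is at most $2^t(3m/\gamma k)^{t/4}\le e^{-t}$. Summing over $y$ and $t$, with probability at least $1-\zeta/2$ no state $I_t$ with $\beta m\le t<m$ is $W'$-starved.

Call a move *exceptional* if it is

1. an entry by a member of $W'$ from a state that is not $W'$-starved;
2. an exit by a player who entered during these moves;
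3. an exit from a low state; or
4. an entry from a high state.

From a regular state, each type has probability $O(\beta)$. For the first, $|U\cap W'|\le4\beta\mu+2\beta k$, whereas $|U|+|Y|\ge(1-\beta)\mu+(\gamma-\beta)k$. For the second, the probability is at most $m/(\gamma k)$. The third was treated above. For the fourth, a high state that is not crowded has $|U|\le2\beta k$. So with probability at least $1-e^{-\beta m}\ge1-\zeta/2$, there are $O(\beta m)$ exceptional moves. This gives (i), since every repeated entry follows an exit of the second type.

If $|I_m|>k_*+m/10$, the last $\lfloor m/20\rfloor$ moves start from high states and at least half of them are entries. That is too many exceptional moves. The case $|I_m|<k_*-3m$ is excluded in the same way, so (R1) holds.

Since few exits are made from low states,
$$|I_m|\ge\min\{|I_0|,\,k_*-m/20\}-O(\beta m)\ge|I_0|-m/5 .$$
So there are at least $2m/5$ entries. All but $O(\beta m)$ of them are by distinct players outside $W_x$ who remain in $I_m$. Thus $|I_m\setminus W_x|\ge r$, and (c) gives (R2). ∎

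It remains to preserve (R3). This is where $\theta>1$ is used.

**Lemma 3.** *One can choose $\gamma,\tau\in(0,1/100]$, bounded away from zero, with the following property. Let $S=\lfloor\tau k\rfloor$, and say that a run fails if $I_0,\dots,I_{S-1}$ are regular and $|Y(I_S)|<\gamma k$. W.h.p. the network is such that, from every starting state, a run fails with probability at most $2k\zeta$.*

*Proof.* **One run on a partly exposed network.** Fix a central $x$. Suppose that a set $W\supseteq x$ with $|W|+S\le kL^2$ is exposed and the remaining links are still random. Run $S$ moves from $x$, stopping if an equilibrium is reached. Call the run *fresh* if at most $\sqrt\beta\,k$ of its entries are not debuts. Let $A$ be its set of debutants and $Z$ the set of players who make the other entries. We claim that, whatever the exposed links,
$$\Pr\big(\text{the run fails, is fresh, and }(A,Z)\text{ obeys the bound in (b)}\big)\le e^{-ck}. \tag{5}$$
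A failing run changes the size of the state by $O(m)$. So it has $S/2+o(k)$ entries and $S/2+o(k)$ exits. If it is fresh, it has at least $s$ debuts, for a deterministic $s=S/2-o(k)$. Put $\bar\theta=10^5$.

*Case 1: $\theta\ge\bar\theta$.* Take $\gamma=1/100$ and $\tau=1/2000$. A move from a regular state is the exit of a debutant with probability at most $S/(\gamma k)\le1/20$. Except with probability $e^{-ck}$, there are at most $S/10$ such moves.

A failing fresh run then has at least $S/4$ debutants who never exit. It also has at least $k/2$ members of $x$ who never exit and are not in $Y(I_S)$. All variables $F_{u,j}$ between these two sets vanish. The probability that two such sets exist is at most $2^{2k+S}(1-\eta)^{kS/8}\le e^{-k}$.

*Case 2: $1+10\delta\le\theta<\bar\theta$, for a fixed $\delta>0$.* Here $\varepsilon=O(1/L)$. Choose $\xi>0$ with $(3e\bar\theta\xi/\delta)^\delta\le1/4$, and take
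$$\tau=\min\{1/100,\ \xi/(4\bar\theta),\ \delta/\bar\theta^2\},\qquad\gamma=\min\{1/100,\ \delta\tau\}.$$
By (1), each of the following holds except with probability $e^{-ck}$.

1. At least $(1/2+4\delta)S$ members $u$ of $x$ have $F_{u,j}=1$ for some $j\le s$. Their number is binomial with mean at least $(\theta/2-\theta^2\tau/8-o(1))S$.
2. Every set $E\subseteq\{1,\dots,S\}$ with $|E|\le\xi S$ has $\sum_{u\in x,\,j\in E}F_{u,j}\le\delta S$. The mean is at most $3\bar\theta\xi S$, so each of the at most $2^S$ sets fails with probability at most $4^{-S}$.
3. We have $\sum_{i<j\le S}F_{i,j}\le\xi S/2$. The mean is at most $\xi S/4$.
4. Let $Z'$ be any set of at most $\sqrt\beta\,k$ members of $W$ or debut indices. List the links from debutants to previously exposed members of $Z'$, in order of debut. Then at most $\xi S/2$ of the first $kL/\sqrt{\ln L}$ links are one-way. Indeed, each is one-way with conditional probability $\varepsilon$, so the count is dominated by a binomial with mean $o(k)$. Each $Z'$ fails with probability at most $e^{-k}$, and there are $\exp(O(\sqrt\beta\,k\ln L))=e^{o(k)}$ choices.

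Suppose these statements and the event in (5) all hold. If a debutant $v_i$ exits, take $w$ from the Observation. Either $w=v_j$ with $j>i$ and $F_{i,j}=1$, or $w$ was exposed before $v_i$ and belongs to $Z$. By statements 3 and 4, at most $\xi S$ debutants exit.

Now consider the players counted in statement 1. At most $(1/2+\delta)S$ of them exit. By statement 2, at most $\delta S$ have $F_{u,j}=1$ for a debutant who exits. Each remaining player contributes throughout the run and links to a debutant in $I_S$. Hence $|Y(I_S)|\ge2\delta S\ge\gamma k$, contradicting failure. This proves (5).

**Many runs on the same network.** Expose $x$, and make $M=\lceil L^2\rceil$ runs from $x$ one after another, with independent selections. Players stay exposed between runs, and their number never exceeds $kL^2$. Applying (5) to each run in turn gives
$$\Pr(\text{the network is typical, and all }M\text{ runs fail and are fresh})\le e^{-ckM}.$$

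Now fix a typical network on which a run from $x$ fails with probability more than $2k\zeta$. Split a run into blocks of $m$ moves and a shorter remainder. Apply Lemma 2(i) to each block, with $W$ the set exposed at its start. Since $O(\beta S)+m\le\sqrt\beta\,k$, the run fails without being fresh with probability at most $k\zeta$, whatever happened in earlier runs. On this network, all $M$ runs therefore fail and are fresh with probability at least $\zeta^M$.

Such networks consequently have probability at most $(e^{-ck}/\zeta)^M\le e^{-ckL^2/2}$. A union bound over the at most $e^{2kL}$ central sets finishes the proof. ∎

**Completion of the proof.** Start from $\emptyset$, and let $\sigma$ be the first time the state has size $s_0=\lfloor k_*-3m/2\rfloor$. All earlier states are low. By Markov's inequality, w.h.p. at most $k/\sqrt L$ of the first $\min\{\sigma,\lceil 2k\rceil\}$ moves are exits. This forces $\sigma<2k$.

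The pairs $i<j\le s_0$ with $F_{i,j}=1$ form a random graph with edge probability $\eta\ge1/k$. W.h.p. it has $k/25$ disjoint edges. To find them, take an unused index $\lfloor k/10\rfloor$ times and look for a partner among the other unused indices. There are always at least $3k/4$ of these, so each attempt succeeds with conditional probability above $1/2$.

Discarding the players who have exited leaves at least $k/30$ disjoint links inside $I_\sigma$. A move destroys at most one of them, so (R3) holds for $\sigma\le t\le\sigma+S$. The states with $\sigma\le t\le\sigma+m$ are low and satisfy (R1), so they are regular.

On these events, let $t>\sigma$ be the first time at which the state is not regular. If (R1) or (R2) is violated, then $t>\sigma+m$, and the conclusion of Lemma 2(ii) fails for the block starting at $t-m$. Otherwise $t>\sigma+S$, and the run starting at $t-S$ fails.

Fix a network satisfying Lemmas 1 and 3. By the Markov property, each possible value of $t-\sigma$ arises in this way with probability at most $3k\zeta$. Finally $3k\zeta t^*\to0$, because $h\ge q/p$. So w.h.p. every state from time $\sigma$ to time $t^*$ is regular. ∎

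### A.4 The Proof of Corollary 1

If the corollary failed, there would be a sequence of counterexamples with $d\to\infty$ and $d/n\to0$. Along it $\theta=(1+o(1))\varepsilon\ln d$ and $kL=o(n)$. This contradicts Theorem 1, applied with $\omega=L$. ∎

## Appendix B: Proofs in Section 4

### B.1 The Proof of Proposition 1

Ignoring directions gives a random graph $H$ with edge probability $p'=p(1+\varepsilon)$. Given $H$, the types of its edges are independent and identically distributed. When $np'\to\infty$ and $p'$ is bounded away from one, the independence number of $H$ is w.h.p.
$$(2+o(1))\frac{\ln(np')}{-\ln(1-p')}$$
(Bollobás and Erdős, 1976; Frieze, 1990). Here this equals $(2+o(1))k$.

Fix $b\in(1,2)$ and put $s=\lceil bk\rceil$. Let $Z(H)$ count the independent sets of size $s$. If there are any, choose one of them, $K$, uniformly at random.

Given $K$, the edges not inside $K$ have their original product law reweighted by $1/Z(H)$, an increasing function of the edge set. For $v\notin K$, the probability given $H$ that $v$ has fewer than two links into $K$ is a decreasing function. Under a product law, an increasing and a decreasing function are nonpositively correlated (Harris, 1960). The expected number of such players $v$ is therefore at most
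$$n\Pr(\mathrm{Bin}(s,p)\le1)=n(1+sp/q)q^s=O(nLd^{-b})=O(kd^{1-b}).$$
Only these players can be dissatisfied at $K$, which proves the first claim. If $d\ge n^a$, choose $b>1/a$. The expectation then tends to zero, so w.h.p. $K$ is a kernel of order 2. ∎

### B.2 The Proof of Theorem 2

Observe the process just before each entry, when $I$ is independent. A uniformly random $v\in U(I)$ enters, and the $X_v$ members of $I$ who link to her exit.

Fix $\delta\in(0,1/2)$ with $(1-2\delta)\theta\ge1+\delta$. Put $z=e^{-\kappa\theta}$ for a small constant $\kappa>0$.

For a fixed $I$ with $|I|\le(1-\delta)k$, we have $|U(I)|\ge d^\delta/(2p)$ except with probability $\exp(-cd^\delta/p)$. Given $U(I)$, the $X_v$ are independent $\mathrm{Bin}(|I|,\eta)$ variables. Hoeffding's inequality then gives
$$\frac1{|U(I)|}\sum_{v\in U(I)}z^{X_v}\le e^{-\eta|I|(1-z)}+d^{-\delta/3} \tag{6}$$
except with probability $\exp(-d^{\delta/3}/p)$. There are at most $e^{L^2/p}$ such sets. So w.h.p. all of them satisfy (6) and none is a kernel.

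Consider the strip $(1-2\delta)k\le|I|\le(1-\delta)k$. For small $\kappa$,
$$\eta|I|(1-z)\ge\frac{(1-2\delta)\theta}{1+\kappa\theta}\,\kappa\theta\ge(1+\delta/2)\kappa\theta .$$
The right side of (6) is thus at most $z^{1+\delta/2}+d^{-\delta/3}$. This is at most $z$ for small $\kappa$, because $d^{-\kappa/q}\le z\le e^{-\kappa}$. Hence $z^{-|I|}$ is a supermartingale while the state is in the strip.

The size rises by at most one per step. Each visit to the strip therefore begins within one of its bottom, until the top is first crossed. By optional stopping, a visit ends above the strip with probability at most $z^{\delta k-1}$. Reaching a kernel requires such a crossing. So w.h.p. $T\ge\exp(\kappa\delta\theta k/2)$.

In $\mathbf G(n,p)$ we have $\eta=p$. For fixed $p$ this gives $\theta k=pk^2=\Theta(\ln^2n)$. ∎
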